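# Passivity of Fixed-time Integral Sliding Mode Admittance Control: A Windup Obstruction and a Sharp Two-Thirds Threshold

Claude

*Autonomous unpublished manuscript*

## Summary

This paper asks whether a fixed-time integral sliding mode admittance controller remains passive when the contact force may exceed the switching gain. Firstly, for a frictionless axis of constant mass, it is shown that no tuning is passive if the admittance model contains a spring. This holds for all odd, continuous fixed-time nominal laws that are homogeneous in the bi-limit with stable approximations, and for fixed-time backstepping with lower exponent above 1/2. An arbitrarily small overload suffices. For the backstepping law with the basic sliding surface, a suitable linear spring-damper already sustains an oscillation. Then, a controller is proposed that applies the spring outside the sliding mode loop. For the homogeneous laws, it can be tuned to be passive on all manipulators with known rigid-body model and a given friction bound if and only if the velocity weight at the origin is at least 2/3. It retains fixed-time convergence while the net force stays within the switching gain. Finally, the growth exponent required of its reaching law is shown to be sharp.

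## 1 Introduction

In physical human-robot collaboration, admittance control converts the measured contact force into a reference motion, which an inner loop then tracks. Integral sliding mode control (ISMC) [1] and fixed-time control [2] are attractive for this inner loop. In the work of Sun et al. [3], the two are combined, with fixed-time backstepping as the nominal controller. Other fixed-time sliding mode admittance schemes appear in [4,5].

The analysis in [3] treats the human force as a disturbance bounded by the switching gain. In contact, however, the force is produced by the motion itself, so such a bound cannot be imposed beforehand. The usual substitute is passivity from force to velocity, which limits the energy that the robot can deliver to any partner [6].

For linear loops, passivity is well understood, and integral action is known to endanger it [7,8]. In the work of Kim et al. [9], a passivity-based nonlinear admittance controller reproduces the desired model as its gain tends to infinity. In the work of Ding et al. [10], an integral sliding surface is combined with exact cancellation of the contact force, and the work done on a spring-damper environment is bounded. In the work of Kikuuwe [11], a set-valued admittance controller removes unsafe transients after torque saturation. In the work of Torres et al. [12], finite-time teleoperation is obtained by energy shaping. To our knowledge, it has not been asked whether fixed-time ISMC admittance control is passive once a force can break the sliding mode.

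The contributions are as follows.

1. Compared with [3], we allow forces beyond the switching gain. On a frictionless axis with a virtual spring, the scheme of [3] with backstepping exponent $\alpha>1/2$ is not passive for any gains or either sliding surface. Homogeneous nominal laws do not help (Theorem 1). With the basic surface, a linear spring-damper exposes the defect (Theorem 2).
2. Compared with [9,10], we obtain output strict passivity for arbitrary forces, together with exact fixed-time tracking when the net force is within the switching gain. The gains are finite, and the contact force is not cancelled (Theorem 3).
3. Within the homogeneous class, we determine exactly which nominal laws can be made passive in either scheme with the basic surface (Theorem 4 and Corollary 1).

Section 2 formulates the problem. Section 3 contains the obstruction, the design and its sharpness. Section 4 applies the results to the parameters of [3], and Section 5 concludes.

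## 2 Problem formulation and preliminaries

### 2.1 Problem Formulation

Write $[y]^\gamma=|y|^\gamma\operatorname{sign}y$. Scalar functions act on vectors componentwise. The letters $c,C$ denote positive constants that may change from line to line. Consider the Cartesian model

$$M_x\ddot x+C_x\dot x+G_x+F_x=u+f,\qquad x\in\mathbb R^N, \tag{1}$$

where $u$ is the control, $f$ the measured contact force and $F_x$ the unknown friction.

**Assumption 1.** Along the motion, $M_x,C_x,G_x$ are known, $M_x$ is symmetric, bounded and uniformly positive definite, $\dot M_x-2C_x$ is skew-symmetric, and $|F_{x,i}|\le\bar F$.

The desired position $x_d$ is constant, since a moving one supplies energy on purpose. The admittance model and tracking error are

$$k_m\ddot\xi+k_b\dot\xi+k_k\xi=f,\qquad e=x-x_d-\xi, \tag{2}$$

with $k_m,k_b>0$ and $k_k\ge0$. A *reaching law* is a map

$$\phi(\sigma)=\kappa\operatorname{Sign}\sigma+\psi(\sigma),\qquad \kappa>0,$$

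where $\operatorname{Sign}0=[-1,1]$ and $\psi$ is continuous, odd and nondecreasing. The choice in [3] is

$$\psi(\sigma)=k_3[\sigma]^p+k_4[\sigma]^q,\qquad k_3,k_4>0,\quad 0<p<1<q. \tag{3}$$

All negative results concern the simplest instance of (1), the *test axis*: $N=1$, constant mass $\mu$ and no friction. After absorbing $\mu$ into the gains of $\phi$, the scheme of [3] consists there of (2) and

$$\ddot e=a(e,\dot e)+w,\qquad \dot\sigma=g(e,\dot e)\,w,\qquad f=\mu w+z,\quad z\in\phi(\sigma). \tag{4}$$

Here $a$ is the nominal law and $\sigma$ is the integral sliding variable, with $\sigma(0)=0$. The *basic surface* of [3] has $g=1$. Its *nonsingular surface* has $g=g_0|\dot e+g_1[e]^{\gamma_1}|^{\gamma_2}$, with positive constants. We treat two types of nominal law.

**Type B** is the backstepping law of [3]. Let $\chi(y)=\lambda_1y+\lambda_2[y]^\alpha+\lambda_3[y]^\beta$, with $\lambda_i>0$ and $\beta>1$. The first equation of (4) is read as

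$$\dot e=-\chi(e)+s,\qquad \dot s=-\chi(s)+w. \tag{5}$$

We require $1/2<\alpha<1$, the range in which the acceleration on $s=0$ vanishes as $e\to0$.

**Type H** consists of the continuous laws with $a(-e,-v)=-a(e,v)$ such that, for some weights $1/2<r<1<R$,

$$\lambda^{1-2r}a(\lambda e,\lambda^rv)\to a_0(e,v)\quad(\lambda\to0),\qquad \lambda^{1-2R}a(\lambda e,\lambda^Rv)\to a_\infty(e,v)\quad(\lambda\to\infty)$$

locally uniformly, and each of $a,a_0,a_\infty$ makes the double integrator globally asymptotically stable. This is homogeneity in the bi-limit [13].

The objective is to decide when the closed loop is passive in the following sense.

### 2.2 Preliminaries

**Definition 1.** The closed loop is *passive* if, for every initial state with $\sigma(0)=0$, there is $H_0<\infty$ such that $\int_0^tf^T\dot x\,dt\ge-H_0$ for all locally bounded $f$, all corresponding solutions and all $t$.

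Put $\rho=|v|+|e|^r+|e|^R$. Let $\langle t\rangle^{b,b'}$ equal $t^b$ for $t\le1$ and $t^{b'}$ for $t\ge1$.

**Lemma 1.** *For a law of type H there is a continuous $W(e,v)$, of class $C^1$ off the origin, such that*

$$\begin{aligned}&W\asymp\langle\rho\rangle^{1/r,\,3-1/R},&&W_ev+W_va\le-c\langle\rho\rangle^{1,\,4-2/R},\\&|W_e|\le C\langle\rho\rangle^{0,\,3-2/R},&&|W_v|\le C\langle\rho\rangle^{1/r-1,\,2-1/R}.\end{aligned} \tag{6}$$

*The nominal settling time is bounded by a constant $T_n$, and is $O(\rho^{1/r-1})$ near the origin. Moreover, $a(e,0)$, $a_0(e,0)$ and $a_\infty(e,0)$ are negative for $e>0$.*

**Proof.** We use Theorem 2.20 of [13]. Suppose that a vector field is homogeneous in the bi-limit, and that it and its two approximations are globally asymptotically stable. Let $d_0,d_\infty$ exceed the respective largest weights. Then there is a proper, positive definite $C^1$ function $V$ with two properties:

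- Its partial derivatives are homogeneous in the bi-limit, approximated by those of homogeneous functions $V_0,V_\infty$ of degrees $d_0,d_\infty$.
- The derivatives of $V,V_0,V_\infty$ along the corresponding fields are negative definite.

Take $d_0=2$ and $d_\infty=6R-2$. Integrating the gradient shows that $V_0,V_\infty$ approximate $V$. They are positive definite because they decrease along trajectories tending to zero. Rescaling near zero and infinity, and compactness in between, give (6) for $W=\sqrt V$. Hence $\dot W\le-c\langle W\rangle^{r,(4R-2)/(3R-1)}$ along nominal motions, which gives both time bounds.

Finally, stability excludes zeros of $a(e,0)$ for $e>0$. If these values were positive, a solution starting at $(1,1)$ could never reach $\dot e=0$ and would not converge. The same applies to $a_0,a_\infty$. ∎

**Lemma 2.** *Let $f$ be $2\pi/\omega$-periodic, with $k_m\omega^2\ge2k_k$ and $|f-f_0|\le\Delta$ for a constant $f_0$. If $k_k=0$, assume that $f$ has zero mean. Then every solution of (2) is bounded, and the long-run mean of $f\dot\xi$ is at most $4k_b\Delta^2/(k_m\omega)^2$.*

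**Proof.** Every solution approaches a periodic one exponentially. The mean is $\sum_{n\ne0}\operatorname{Re}Y(in\omega)|\hat f_n|^2$, where $\hat f_n$ are the Fourier coefficients and $Y$ is the transfer function from $f$ to $\dot\xi$. For $|\Omega|\ge\omega$,

$$\operatorname{Re}Y(i\Omega)=\frac{k_b}{k_b^2+(k_m\Omega-k_k/\Omega)^2}\le\frac{4k_b}{k_m^2\omega^2}.$$

Parseval's identity finishes the proof. ∎

## 3 Control design and passivity analysis

### 3.1 The Windup Cycle

The virtual spring holds a constant force without dissipation, and by Lemma 2 the virtual damper absorbs little from a fast ripple. A partner can therefore lean on the robot at the switching level and cycle the integrator. The cycle is built from the following motion.

**Lemma 3.** *For a law of type B or H there are $A,\nu>0$ and $2<\ell<\nu+3$ with the following properties. The path $e=At^\ell$ is produced by an input $w(t)\sim ct^\nu$ as $t\to0$. From the state reached at a small time $\tau$, the nominal motion comes to rest in time $O(\tau)$.*

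**Proof.** For type H, take $\ell=1/(1-r)$ and $\nu=\ell-2$. Then

$$w(t)=\big(A\ell(\ell-1)-a_0(A,\ell A)+o(1)\big)t^\nu.$$

Since $a_0(A,\ell A)=A^{2-1/r}a_0(A^{1-1/r},\ell)=o(A)$ as $A\to\infty$, the coefficient is positive for large $A$. At time $\tau$ we have $\rho\asymp\tau^{\ell-1}$, so Lemma 1 gives the settling time $O(\tau)$.

For type B, take $A=1$, $\ell=1/(\alpha(1-\alpha))$ and $\nu=\alpha/(1-\alpha)$. Then $\ell-\nu=1+1/\alpha<3$. The function $s=\dot e+\chi(e)$ is a finite sum of powers with leading term $\lambda_2t^{\nu+1}$, so $w=\dot s+\chi(s)\sim ct^\nu$. Once $w=0$, the variable $s$ vanishes in time $O(s(\tau)^{1-\alpha})=O(\tau)$. Meanwhile $0\le\chi(e)\le s(\tau)$, so $e=O(\tau^\ell)$. Then $e$ vanishes in a further time $O(\tau^{1/\alpha})$. ∎

Call the motion on $[0,\tau]$ a *push*, and the return with $w=0$ a *release*. The *windup cycle* is a push and a release, followed by their mirror images under $(e,w)\mapsto(-e,-w)$.

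**Theorem 1.** *Consider (2), (4) on the test axis, with $k_k>0$, a law of type B or H, either surface and any reaching law. For every $\varepsilon>0$ there are a force with $|f-\kappa|\le\varepsilon$ and a solution starting at rest such that*

$$\int_0^tf\dot x\,dt\le-ct\qquad\text{for all large }t.$$

*In particular, the closed loop is not passive.*

**Proof.** Let $\tau$ be small and put $\delta=A(\tau/2)^\ell$.

i. *The sliding variable.* A push raises $\sigma$ by $S=\int_0^\tau gw\,dt=O(\tau^{\nu+1})$. Since $g$ is even, the mirrored push lowers it by $S$. Releases leave it unchanged. The cycle is thus closed, has period $O(\tau)$, and can run on any range $[\bar\sigma,\bar\sigma+S]$.

Along the push, $g$ is positive and nondecreasing, and $\int_0^{\tau/2}w\le\int_{\tau/2}^\tau w$. Hence $e\ge\delta$ while $\sigma$ rises through the upper half of its range. By symmetry, $e\le-\delta$ while $\sigma$ falls through the lower half. Also,

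$$\Big|\oint\mu w\,de\Big|\le C_1\tau^\nu\delta$$

with $C_1$ independent of $\tau$. Set $\Delta=2C_1\tau^\nu$.

ii. *The base level.* We arrange that $z$ is a nondecreasing function of $\sigma$ with total increase $\Delta$. Fix $\sigma_0>0$ with $\psi(2\sigma_0)\le\varepsilon/2$.

If $\psi(S)\le\Delta$, take $\bar\sigma=0$. Whenever $\sigma=0$, select $z=\kappa+\psi(S)-\Delta$, which lies in $[-\kappa,\kappa]$.

Otherwise, the continuous function $y\mapsto\psi(y+S)-\psi(y)$ exceeds $\Delta$ at zero. Its mean over $[0,\sigma_0]$ is at most $S\psi(2\sigma_0)/\sigma_0=o(\Delta)$. It therefore equals $\Delta$ at some $\bar\sigma\in(0,\sigma_0)$.

In both cases, $f=\mu w+z$ makes the cycle a solution of (4).

iii. *The work.* The variable $z$ increases only while $e\ge0$ and decreases only while $e\le0$. Its increase over the upper half of the range and its decrease over the lower half add up to $\Delta$. Step i gives

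$$\oint z\,de=-\oint e\,dz\le-\delta\Delta,\qquad\text{so}\qquad\oint f\,de\le-c\tau^{\nu+\ell}.$$

The force varies by $O(\tau^\nu)$. By Lemma 2, the long-run contribution of $f\dot\xi$ per cycle is $O(\tau^{2\nu+3})$. Since $\ell<\nu+3$, the mean of $f\dot x$ is negative for small $\tau$.

iv. *Starting from rest.* The increment $S$ is continuous in $\tau$ and vanishes at zero. Finitely many pushes of duration at most $\tau$, each followed by a release, therefore bring $\sigma$ from $0$ to $\bar\sigma$. The cycle is then repeated. Throughout, $|f-\kappa|\le\psi(2\sigma_0)+O(\tau^\nu)\le\varepsilon$. ∎

**Remark 1.** For the basic surface, the force level is exact. If $|f|\le\kappa$, then $\sigma\equiv0$, the error follows a nominal motion, and the inequality of Definition 1 holds. Theorem 1 thus lies just outside the disturbance bound assumed in [3].

**Remark 2.** Partial cancellation of the measured force does not remove the obstruction. If a fraction $\vartheta>0$ survives, (4) holds with $(\mu/\vartheta,\phi/\vartheta)$ in place of $(\mu,\phi)$.

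### 3.2 Contact with a Spring-Damper

The force in Theorem 1 is specially shaped. We now replace it by the passive linear environment

$$f=-k_h(x-x_h)-b_h\dot x,\qquad k_h,b_h>0. \tag{7}$$

The method is harmonic balance with a fixed-point correction for the higher harmonics, in the spirit of [14].

**Theorem 2.** *Consider (2), (4) on the test axis, with $k_k>0$, a law of type B, the basic surface and the reaching law (3). For all values of the gains, there is an environment (7) for which the coupled system has a periodic solution with $x$ nonconstant. If $p\le\alpha$, the contact force can be taken uniformly arbitrarily close to $\kappa$.*

**Proof.** i. *Scales.* Since $\alpha>1/2$, we can fix $\gamma$ with $(1-\alpha^2)/3<\gamma<\alpha(1-\alpha)$. Put $\omega=\delta^{-\gamma}$, $s_0=\chi(\delta)$ and $\eta=\chi(s_0)$. As $\delta\to0$,

$$\omega\delta=o(s_0),\qquad\omega s_0=o(\eta),\qquad\eta=o(\delta\omega^3). \tag{8}$$

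Choose $\bar\sigma>0$ with $\psi'(\bar\sigma)=\mu\omega$. If $p>\alpha$, take a root tending to infinity. If $p\le\alpha$, take a root $\bar\sigma\asymp\omega^{-1/(1-p)}$, and note that $\gamma p/(1-p)<\alpha^2$. In both cases $\eta/\omega=o(\bar\sigma)$.

ii. *Trial motions.* Let $0<\varepsilon_0\le1$. Let $\mathcal B$ be the set of real continuous $2\pi/\omega$-periodic functions $h$ with $\hat h_0=\hat h_{\pm1}=0$ and $\|h\|_\infty\le\varepsilon_0\eta$. All estimates below are uniform in $h\in\mathcal B$.

Put $w=\eta\cos\omega t+h$. Let $\sigma$ be its primitive with mean $\bar\sigma$, and set $f=\mu w+\phi(\sigma)$. Since $\sigma/\bar\sigma\to1$, the remainder

$$d=\psi(\sigma)-\psi(\bar\sigma)-\mu\omega(\sigma-\bar\sigma)$$

satisfies $\|d\|_\infty=o(\eta)$ as $\delta\to0$. Moreover,

$$\hat f_n=\mu(1-i/n)\hat w_n+\hat d_n,\qquad n\ne0. \tag{9}$$

The slope of $\chi$ is at least $\lambda_1$. Hence, for periodic $b$, the equation $\dot y+\chi(y)=b$ has a unique periodic solution. It depends continuously on $b$ and satisfies $\|\chi(y)\|_\infty\le\|b\|_\infty$. Thus (5) defines periodic functions with $s,\dot e=O(s_0)$ and $e=O(\delta)$.

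Now let $\delta,\varepsilon_0\to0$. At an extremum of $s/s_0-[\cos\omega t]^{1/\alpha}$ we have $\dot s=O(\omega s_0)=o(\eta)$, and therefore $\chi(s)/\eta=\cos\omega t+o(1)$. Because $\chi(s_0y)/\eta\to[y]^\alpha$ locally uniformly, this difference tends to zero uniformly. The same argument gives $e/\delta-[\cos\omega t]^{1/\alpha^2}\to0$. With (9), we obtain

$$\frac{\hat e_1}{\hat f_1}=\frac{\delta}{\mu\eta}\big(c_0(1+i)+o(1)\big),\qquad c_0>0. \tag{10}$$

iii. *The first harmonic.* The periodic solution of (2) has $\hat\xi_n=P_n\hat f_n$, where $P_n=(k_k-k_mn^2\omega^2+ik_bn\omega)^{-1}$. Let $X=P_1+\hat e_1/\hat f_1$, so that $\hat x_1=X\hat f_1$. We have $\operatorname{Im}P_1=O(\omega^{-3})$, while (8) gives $\omega^{-3}\ll\delta/\eta\ll\omega^{-2}$. By (10),

$$X=-\frac{1+o(1)}{k_m\omega^2},\qquad\operatorname{Im}X>0.$$

Define $k_h+i\omega b_h=-1/X$. Then $k_h\sim k_m\omega^2$ and $0<b_h=o(\omega)$. The harmonics $\pm1$ of (7) hold by construction, and its mean is matched by the choice of $x_h$.

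iv. *The higher harmonics.* Put $Z_n=k_h+in\omega b_h$. For small $\delta,\varepsilon_0$ and all $|n|\ge2$, we have $|Z_nP_n|\le2/(3|n|)$. By (9), the remaining harmonics of (7) are equivalent to

$$\hat h_n=-\frac1{\mu(1-i/n)}\left(\hat d_n+\frac{Z_n\hat e_n}{1+Z_nP_n}\right),\qquad|n|\ge2. \tag{11}$$

Let $\mathcal Th$ have the right-hand side as its Fourier coefficients for $|n|\ge2$, and zero otherwise. Apart from the factor $-1/\mu$, it is obtained from $d$ and $k_he+b_h\dot e$ by multipliers that differ from $1$ by sequences uniformly bounded in $\ell^2$. By the Cauchy-Schwarz inequality, such multipliers are uniformly bounded in the supremum norm. Therefore

$$\|\mathcal Th\|_\infty\le C\big(\|d\|_\infty+\omega^2\delta+\omega s_0\big).$$

By (8), this is $o(\eta)$ as $\delta\to0$ with $\varepsilon_0$ fixed. Choosing first $\varepsilon_0$ and then $\delta$ small gives $\mathcal T\mathcal B\subset\mathcal B$.

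The map $\mathcal T$ is continuous. For fixed $\delta$, the functions $d$, $e$ and $\dot e=s-\chi(e)$ form equicontinuous families. The multipliers commute with translations, so $\mathcal T\mathcal B$ is equicontinuous as well. Schauder's theorem yields a fixed point, which solves the coupled system with $\hat x_1\ne0$. If $p\le\alpha$, then $\bar\sigma\to0$ and $f\to\kappa$ uniformly. ∎

### 3.3 Design of a Passive Fixed-time ISMC

The obstruction uses a constant force that loads the sliding mode loop without moving the virtual damper. We therefore let the actuator carry the spring force directly. With the net force $\tilde f=f-k_k(x-x_d)$, define

$$\begin{aligned}&k_m\ddot\xi+k_b\dot\xi=\tilde f,\qquad e=x-x_d-\xi,\\&\dot v=a(e,\dot e),\quad v(0)=\dot e(0),\qquad\sigma=\dot e-v,\\&u=M_x(\ddot\xi+a)+C_x(\dot x-\sigma)+G_x-k_k(x-x_d)-z,\quad z\in\phi(\sigma).\end{aligned} \tag{12}$$

Evaluating the spring at the measured position is familiar from natural admittance control [15], and the Coriolis term follows Slotine and Li [16]. When $e\equiv0$, the robot obeys exactly the admittance (2). Inserting (12) into (1) gives

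$$M_x\dot\sigma+C_x\sigma+z=\tilde f-F_x,\qquad\dot e=v+\sigma,\qquad\dot v=a(e,v+\sigma). \tag{13}$$

The next estimate adapts the input-to-state bound of [13, Corollary 2.21] to a Lyapunov function of degree one at the origin. The two exponent conditions enter here.

**Lemma 4.** *Let $a$ be of type H with $r\ge2/3$, and let $q\ge3-2/R$. After multiplying $W$ by a constant, each component of (13) satisfies, almost everywhere,*

$$\dot W\le-v^2-\dot v^2+C_a\big(|\sigma|+|\sigma|^{q+1}\big), \tag{14}$$

*where $C_a$ depends only on $a$.*

**Proof.** Put $Q(t)=\langle t\rangle^{2-1/r,\,2-1/R}$ and $\Pi(t)=\langle t\rangle^{1,\,4-2/R}$. Homogeneity gives $|\dot v|\le CQ(\rho+|\sigma|)$. By (6), $W$ is locally Lipschitz.

For every $\varepsilon'>0$ there is $\varepsilon\in(0,\varepsilon')$ such that

$$|a(e,v+\sigma)-a(e,v)|\le\varepsilon'Q(\rho)\qquad\text{whenever }|\sigma|\le\varepsilon\rho.$$

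For small and large $\rho$, this follows by rescaling and the uniform continuity of $a_0,a_\infty$ on compact sets. In between, it follows from that of $a$.

Fix $\varepsilon'$ small. If $|\sigma|\le\varepsilon\rho$ and $\rho>0$, then (6) gives $\dot W\le-c\Pi(\rho)$. If $|\sigma|>\varepsilon\rho>0$, the gradient bounds give $\dot W\le C\Pi(|\sigma|)$. At almost every time with $\rho=0$, we have $\dot W=0$. In all cases,

$$\dot W\le-c\Pi(\rho+|\sigma|)+C\Pi(|\sigma|).$$

The condition $r\ge2/3$ gives $t^2+Q(t)^2\le2\Pi(t)$. The condition on $q$ gives $\Pi(t)\le t+t^{q+1}$. Together they yield (14). ∎

**Theorem 3.** *Let Assumption 1 hold, let $k_k\ge0$, and let $a$ be of type H with $r\ge2/3$. Choose the reaching law (3) with*

$$q\ge3-\frac2R,\qquad\min\{\kappa-\bar F,\,k_4\}\ge(C_a+1)\Lambda,\qquad\Lambda=\frac{k_b^2+k_m^2}{2k_b}. \tag{15}$$

*Then the closed loop (1), (12) has the following properties.*

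*(a) There is a storage function $H\ge0$ such that, for every force,*

$$\dot H\le f^T\dot x-\frac{k_b}4|\dot x|^2.$$

*(b) Suppose that $|\tilde f_i-F_{x,i}|\le\kappa$ for all $i$ and $t\ge t_0$. Then $e=0$ for $t\ge t_0+T_r+T_n$, with $T_r,T_n$ independent of the state at $t_0$. If $\sigma(t_0)=0$, the error follows the nominal dynamics from $t_0$ onward.*

**Proof.** Put $y=\dot\xi+v=\dot x-\sigma$ and $U=\frac12\sigma^TM_x\sigma$. Consider

$$H=\tfrac12k_m|y|^2+U+\tfrac12k_k|x-x_d|^2+\Lambda\sum_iW(e_i,v_i).$$

By (12), $k_m\dot y=\tilde f-k_by+k_bv+k_m\dot v$. Young's inequality and the Cauchy-Schwarz inequality give

$$\frac d{dt}\tfrac12k_m|y|^2\le\tilde f^Ty-\frac{k_b}2|y|^2+\Lambda\big(|v|^2+|\dot v|^2\big).$$

By (13) and skew-symmetry,

$$\dot U\le\tilde f^T\sigma-\sum_i\big((\kappa-\bar F)|\sigma_i|+k_4|\sigma_i|^{q+1}\big).$$

Add these inequalities, the derivative of the spring energy, and $\Lambda$ times (14) for each component. The force terms sum to $f^T\dot x$. Using (15), $\Lambda\ge k_b/2$ and $t^2\le t+t^{q+1}$, we obtain

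$$\dot H\le f^T\dot x-\frac{k_b}2\big(|y|^2+|\sigma|^2\big)\le f^T\dot x-\frac{k_b}4|\dot x|^2.$$

Under the hypothesis of (b),

$$\dot U\le-\sum_i\big(k_3|\sigma_i|^{p+1}+k_4|\sigma_i|^{q+1}\big)\le-c\big(U^{(p+1)/2}+U^{(q+1)/2}\big).$$

Hence $\sigma$ vanishes within a fixed time $T_r$ and remains zero. From then on $\ddot e=a(e,\dot e)$, and Lemma 1 applies. ∎

**Remark 3.** If the environment can supply at most the energy $E_0$, part (a) gives $\int|\dot x|^2dt\le4(H(0)+E_0)/k_b$. The oscillation of Theorem 2 is then impossible. In a bounded workspace, a bound on $f$ gives a bound on $\tilde f$, so the hypothesis of (b) can be met by the choice of $\kappa$.

### 3.4 Sharpness of the Conditions

**Theorem 4.** *Apply (12) to the test axis, with $k_k\ge0$ and a law of type H.*

*(a) If $r<2/3$, no reaching law makes the closed loop passive.*

*(b) If $\frac{3(2R-1)}{4R-1}<q<3-\frac2R$, no choice of $\kappa$ and of the gains in (3) makes it passive.*

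*(c) Fix a reaching law $\phi_1$ with unit switching gain, and let $\phi=\kappa\phi_1$ with $\kappa\ge1$. Passivity requires $\kappa\ge c\,k_m^2/k_b$, where $c$ depends only on $a,\phi_1,\mu$.*

**Proof.** On the test axis, (13) reads $\dot\sigma=w=\ddot e-a(e,\dot e)$ and $\tilde f=\mu w+z$. Any smooth path $e(t)$ therefore defines a solution and its force.

Take $e=\delta\cos\omega t$ in one of two limits: $b=r$ with $\delta\to0$, or $b=R$ with $\delta\to\infty$. Let $\omega=o(\delta^{b-1})$ and $\eta=\delta^{2b-1}$. Homogeneity and the last assertion of Lemma 1 give, uniformly in $t$,

$$w=\eta\big(c_1[\cos\omega t]^{2b-1}+o(1)\big),\qquad c_1>0.$$

Since $a$ is odd, $w$ changes sign under a half-period shift. Choose the primitive with the same symmetry:

$$\sigma=\frac\eta\omega\big(\Sigma(\omega t)+o(1)\big),\qquad\Sigma(\theta)=c_1\int_0^\theta[\cos\theta']^{2b-1}d\theta'.$$

The function $\Sigma$ has the sign of $\sin\theta$. Select $z=0$ where $\sigma=0$, so that $\tilde f$ has zero mean.

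This orbit of $(e,\dot e,\sigma)$ is reachable from rest. Indeed, holding $e$ at $\delta$ or at $-\delta$ changes $\sigma$ at nonzero rates of opposite signs, so any value of $\sigma$ can be attained at $(e,\dot e)=(\delta,0)$. By Lemma 2 with zero stiffness, $x$ remains bounded. The spring thus contributes nothing to the mean power.

In the first limit, put $\Delta=1$; then $z\to\kappa\operatorname{sign}\Sigma$. In the second, use (3) and put $\Delta=(\eta/\omega)^q$; then $z/\Delta\to k_4[\Sigma]^q$. Both limits hold boundedly and almost everywhere in the phase $\omega t$. Since $\dot e=-\delta\omega\sin\omega t$, Lemma 2 gives

$$\operatorname{mean}(f\dot x)\le-c\Delta\delta\omega+C\eta\delta\omega+C\frac{k_b(\Delta+\eta)^2}{k_m^2\omega^2}.$$

This is negative whenever

$$\eta\ll\Delta\ll\delta\omega^3. \tag{16}$$

For (a), use the first limit with $\omega=\delta^{-\gamma}$ and $1/3<\gamma<1-r$.

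For (b), use the second limit with $\omega=\delta^\gamma$ and $0<\gamma<R-1$. Condition (16) becomes

$$\frac{q(2R-1)-1}{q+3}<\gamma<\frac{(2R-1)(q-1)}q.$$

The left side is positive. It is below $R-1$ exactly when $q<3-2/R$, and below the right side exactly when $q>3(2R-1)/(4R-1)$. An admissible $\gamma$ therefore exists.

For (c), use the first limit with $\omega=1$. Fix $\delta$ so small that $\operatorname{mean}(\phi_1(\sigma)\dot e)\le-2c_2$ and $\mu|\operatorname{mean}(w\dot e)|\le c_2$ for some $c_2>0$. The mean power is then at most $-c_2\kappa+C\kappa^2k_b/k_m^2$. Passivity requires this to be nonnegative. ∎

**Corollary 1.** *Let $a$ be of type H.*

*(a) On the test axis, the scheme (2), (4) with the basic surface is passive for some reaching law if and only if $k_k=0$ and $r\ge2/3$.*

*(b) Given $k_k\ge0$ and $\bar F$, some reaching law makes (12) passive on every manipulator satisfying Assumption 1 if and only if $r\ge2/3$.*

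**Proof.** Part (b) follows from Theorems 3 and 4(a). For part (a), Theorem 1 excludes $k_k>0$. When $k_k=0$, the two schemes coincide on the test axis, so Theorems 3 and 4(a) apply again. ∎

**Remark 4.** By (6), a nominal motion arriving at time $T$ satisfies $|e|+|\dot e|^{1/r}\asymp(T-t)^{1/(1-r)}$. The threshold $r\ge2/3$ therefore says that the error must vanish to at least third order on arrival.

## 4 Example and results

The parameters in [3] are $\alpha=p=5/7$, $\beta=q=5/3$, $k_m=k_b=20$ and $k_k=100$. On the test axis, Lemma 3 gives $\ell=4.9$ and $\nu=2.5$. In each windup cycle the tracking loop releases energy of order at least $\tau^{7.4}$, while the virtual damper absorbs $O(\tau^8)$. Since $p=\alpha$, Theorem 2 gives an oscillation against a spring-damper with contact force arbitrarily close to $\kappa$.

For the new design, use the same exponents as weights, $r=5/7$ and $R=5/3$, and take

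$$a(e,\dot e)=-[e]^{3/7}-[\dot e]^{3/5}-[e]^{7/3}-[\dot e]^{7/5}.$$

The first two terms form $a_0$ and the last two form $a_\infty$. The mechanical energy and the invariance principle show that all three laws are globally stabilizing, so $a$ is of type H.

Theorem 3 applies for $q\ge9/5$, with $\Lambda=20$. Theorem 4(b) excludes $21/17<q<9/5$. Thus the value $q=5/3$ fails for all gains even after the spring is moved, whereas $q=9/5$ succeeds under (15).

## 5 Conclusions

For the nominal laws studied here, fixed-time ISMC that tracks a mass-spring-damper reference loses passivity under an arbitrarily small overload, already on a frictionless axis. Applying the spring outside the sliding mode loop removes this obstruction. For laws homogeneous in the bi-limit, passivity can then be achieved exactly when $r\ge2/3$.

The counterexamples are asymptotic constructions. They do not estimate the size of the effect on hardware, and the periodic orbit of Theorem 2 is not claimed to be attracting. The constant $C_a$ comes from a converse Lyapunov theorem and is not explicit. Backstepping with $\alpha\le1/2$ and reaching exponents $q\le3(2R-1)/(4R-1)$ in the new design remain open, as do the effects of sampling and actuator limits.
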